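# Many change regions of general shape on surfaces and minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ noisy observations whose mean changes on an unknown number $r$ of disjoint regions, each taken from a given list of $M$ shapes. The shapes are connected sets in a graph drawn on a fixed surface, and are otherwise arbitrary. For a known noise level $\sigma$ and polynomially bounded means, we estimate the mean with average squared error $O\{\sigma^2(r+1)\log(Mn)/n\}$, which is optimal in the worst case. The running time is polynomial, with an exponent that does not depend on $r$. The design is arbitrary and the regions may touch. The result extends to graphs that exclude a fixed minor. Given the baseline and a lower bound on the changes, and under size and gap conditions, we also recover $r$ and each region. For discs on $\mathbb S^2$ under a uniform design, this improves the localisation rate of the CRISP estimator from $\sqrt{\log(n)/n}$ to $\log(n)/n$. Finally, we give low-degree evidence that no efficient method matches our bound for all shape lists on a three-dimensional grid.

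## 1 Introduction

A temperature anomaly, a patch of depleted ozone and an outbreak along a road network can all be described as regions where the mean departs from a baseline. Several such regions are usually present at once. They may be close together, and they are rarely discs or rectangles.

Scan statistics can detect a single region from a general class (Arias-Castro, Candès and Durand, 2011). Efficient methods for several regions typically need special shapes, such as rectangles (Madrid Padilla, Yu and Rinaldo, 2021; Bonnerjee, Karmakar and Michailidis, 2026). Methods based on graph cuts allow any shape, but their error bounds grow with the length of the boundary (Fan and Guan, 2018; Yu, Madrid Padilla and Rinaldo, 2022).

Our starting point is the CRISP method of Su, Chen and Wang (2026). They localise one region from any Vapnik–Chervonenkis (VC) class at the rate $\log(n)/n$. For several regions they treat separated discs on a sphere, and obtain the slower rate $\sqrt{\log(n)/n}$. They propose an extension to general shape classes, and point out its computational difficulty. This leaves a basic question: can many regions from a general class be estimated efficiently at the fast rate?

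The two natural approaches both meet an obstacle. CRISP screens windows by their residual sum of squares. On $m$ observations this statistic fluctuates by order $\sqrt m$, which accounts for the slow rate. Least squares over all choices of $r$ disjoint shapes has the fast rate. However, even in planar graphs, finding $r$ disjoint shapes in a list takes super-polynomial time under the exponential time hypothesis (see Marx and Pilipczuk, 2015).

We answer the question positively for connected shapes on surfaces, and in graphs with an excluded minor. The main step is Theorem 1. It constructs, before any response is seen, a polynomial list of sets such that the background of *any* $r$ disjoint shapes is a union of $O(r+1)$ of them. On a surface, each set is determined by two shapes and an interval. Aggregating over the list gives the fast rate, both globally and within every shape (Theorem 2). The local bound then recovers the individual regions under size and gap conditions (Theorem 3). Theorem 4 gives evidence that some restriction on the graph is necessary.

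The aggregation step is the specialists algorithm of Freund et al. (1997), at the temperature of Leung and Barron (2006). Chatterjee and Goswami (2023) showed that such algorithms have local risk bounds for signals that are constant on the parts of a partition drawn from a list. Their result does not apply directly, because the background is not a listed shape. Our construction on surfaces is related to trapezoidal decompositions (Clarkson and Shor, 1989), and to the Voronoi diagrams of connected objects used by Marx and Pilipczuk (2015).

Section 2 presents the model, the estimators and the results. Proofs are in Appendices A and B, and running times in Appendix C.

### 1.1 Notation

Write $[n]=\{1,\dots,n\}$. For design points $\mathcal D=(X_1,\dots,X_n)$, a set $A$ and $z\in\mathbb R^n$, let $|A|_{\mathcal D}=|\{i:X_i\in A\}|$ and $\|z\|_A^2=\sum_{i:X_i\in A}z_i^2$. A vertex set is *connected* if it is non-empty and induces a connected subgraph. A *minor* of a graph is obtained from a subgraph by contracting edges. We write $K_h$ and $K_{q,q}$ for complete and complete bipartite graphs. The Euler genus of a closed surface is two minus its Euler characteristic, so it is zero for $\mathbb S^2$.

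## 2 A framework for change regions of general shape

Let $G=(V,E)$ be a graph with $N\ge2$ vertices. Let $\mathcal A$ be a given list of $M\ge 1$ connected vertex sets, called *shapes*. A *packing* is a collection of pairwise disjoint shapes. The design points $X_1,\dots,X_n\in V$, with $n\ge2$, are fixed and may repeat. For an unknown packing $R_1,\dots,R_r$, we observe

$$
Y_i=\mu_i+\varepsilon_i,\qquad 
\mu_i=\sum_{k=1}^r\mu^{(k)}\mathbf 1\{X_i\in R_k\}+\mu^{(0)}\mathbf 1\Big\{X_i\notin\bigcup_kR_k\Big\},\tag{1}
$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$. We assume that $\sigma$ is known, together with some $\Theta\ge1$ such that $\max_k|\mu^{(k)}|\le\Theta\sigma$. Our bounds depend on $\Theta$ only through $\log\Theta$.

The graph serves only to define connectivity. Three examples show the scope of the model.

- **Pixels.** Take $G$ to be a latitude–longitude grid and $\mathcal A$ any class of connected pixel sets. By the Sauer–Shelah lemma, $M\le(N+1)^{\mathrm{VCD}(\mathcal A)}$.
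- **Polygonal shapes.** Given finitely many connected polygonal shapes on a surface, take a triangulation in which they are subcomplexes and the design points are vertices. The shapes may have holes and any number of sides.
- **Discs on $\mathbb S^2$.** Take the graph of the convex hull of the design. The design points in any disc are connected in this planar graph (Lemma 10).

### 2.1 Estimating the mean

Call a vertex set *pure* for a packing if it lies inside one member or avoids all members.

**Theorem 1.** *In each of the following cases, a list $\mathcal C_0$ of vertex sets can be constructed from $G$ and $\mathcal A$ alone.*

*(a) Suppose that $G$ is given with an embedding in a closed surface of Euler genus $g$. For every packing with $r$ members, $V$ has a partition into at most $8r+6g+2$ pure sets from $\mathcal C_0$. The construction takes polynomial time, and the sets have at most $(M+2)^2n^2$ distinct non-empty intersections with the design.*

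*(b) Suppose that $G$ has no $K_h$ minor. For every packing with $r$ members, $V$ is covered by at most $c_h(r+1)$ pure sets from $\mathcal C_0$. The construction takes time at most $(MN)^{c_h}$. Here $c_h$ depends only on $h$.*

We never determine which sets are pure. Instead, all of them compete to predict the observations that they contain.

> **Algorithm 1: estimation of the mean**
>
> 1. Let $\mathcal C$ consist of the distinct non-empty sets $\{i:X_i\in C_0\cap W\}$, for $C_0\in\mathcal C_0$ and $W\in\mathcal A\cup\{V\}$.
> 2. Initialise the measure $w=\mathrm{Unif}(\mathcal C)\otimes N(0,\Theta^2\sigma^2)$ on pairs $(C,m)\in\mathcal C\times\mathbb R$.
> 3. For $i=1,\dots,n$:
>    - On $\{(C,m):i\in C\}$, multiply $w$ by $\exp\{-(Y_i-m)^2/(4\sigma^2)\}$, and rescale this part to its previous mass.
>    - Let $\hat\mu_i$ be the conditional mean of $m$ under the updated $w$, given $i\in C$.

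For $W\subseteq V$, let $r_W$ be the number of regions with $|R_k\cap W|_{\mathcal D}>0$.

**Theorem 2.** *Let $\delta\in(0,1)$ and $\lambda=\log(6Mn\Theta/\delta)$. Under model (1), the following holds with probability at least $1-\delta$, simultaneously for all $W\in\mathcal A\cup\{V\}$.*

*(a) In the setting of Theorem 1(a),*
$$\|\hat\mu-\mu\|_W^2\le60\,(8r_W+6g+2)\,\sigma^2\lambda .$$

*(b) In the setting of Theorem 1(b), for a constant $c_h'$ depending only on $h$,*
$$\|\hat\mu-\mu\|_W^2\le c_h'\,(r_W+1)\,\sigma^2(\lambda+\log N).$$

*Algorithm 1 uses $O\{M^2(N+|E|)+M^3n^3\}$ operations in case (a), and at most $(MNn)^{c_h'}$ in case (b).*

No condition is placed on the sizes of the regions, their separation or the smallest change, and $r$ is not an input. If the baseline is known and all changes have magnitude at least $\theta$, thresholding $|\hat\mu_i-\mu^{(0)}|$ at $\theta/2$ estimates $\bigcup_kR_k$. On a fixed surface this misclassifies $O\{(r+1)\sigma^2\lambda/\theta^2\}$ design points. Taking $W=R_k$ shows that only $O(\sigma^2\lambda/\theta^2)$ of them lie in any one region, however many neighbours it has.

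For fixed $g$ or $h$, the global bound is optimal up to a constant in the worst case over shape lists; see Appendix B.1.

On a surface, the estimator also tolerates misspecification. Suppose that $\mu$ is any vector with $\max_i|\mu_i|\le\Theta\sigma$. Then, with probability at least $1-\delta$, every $r$ and every mean vector $\nu$ of the form (1) with $r$ regions satisfy

$$\|\hat\mu-\mu\|_V^2\le4\|\nu-\mu\|_V^2+60(8r+6g+2)\sigma^2\lambda.\tag{2}$$

### 2.2 Recovering the individual regions

Two adjacent regions with the same mean may together form a single shape, so recovering $r$ requires further conditions. In this subsection the baseline is known, and we take $\mu^{(0)}=0$. Write $\theta_k=|\mu^{(k)}|$, and suppose that a lower bound $0<\theta\le\min_k\theta_k$ is known.

Put $\Lambda=60(10+6g)\sigma^2\lambda$ in case (a), and $\Lambda=2c_h'\sigma^2(\lambda+\log N)$ in case (b). On the event of Theorem 2,

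$$\|\hat\mu-\mu\|_A^2\le\Lambda\max(r_A,1)\qquad\text{for all }A\in\mathcal A.\tag{3}$$

As in CRISP, we screen candidates by their residuals and then remove overlaps. The difference is that the residuals are those of $\hat\mu$, so they carry no fluctuation of order $\sqrt{|A|_{\mathcal D}}$.

> **Algorithm 2: estimation of the regions**
>
> 1. For each $A\in\mathcal A$ with $|A|_{\mathcal D}>0$, let $m_A$ be the average of $\hat\mu$ on $A$.
> 2. Accept $A$ if $\|\hat\mu-m_A\|_A^2\le\Lambda$, $|m_A|\ge\theta/2$ and $m_A^2|A|_{\mathcal D}\ge100\Lambda$.
> 3. Output an accepted shape with the largest $|A|_{\mathcal D}$. Discard all accepted shapes that share a design point with it, and repeat until none remains.

**Theorem 3.** *In either setting of Theorem 1, with $\mu^{(0)}=0$ and $\theta$ as above, suppose that*

*(i) $\theta_k^2|R_k|_{\mathcal D}\ge400\Lambda$ for every $k$;*

*(ii) every shape $A$ with $r_A\ge2$ contains more than $16r_A\Lambda/\theta^2$ design points outside $\bigcup_kR_k$.*

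*Then, with probability at least $1-\delta$, Algorithm 2 outputs exactly $r$ shapes, and they can be labelled so that*
$$|\hat R_k\triangle R_k|_{\mathcal D}\le18\Lambda/\theta_k^2\qquad\text{for every }k\in[r].$$

The error for each region depends on its own change and not on $r$. For discs, the two conditions follow from a small geometric separation.

**Corollary 1.** *Let the design be an independent uniform sample on $\mathbb S^2$. Let $R_1,\dots,R_r$ be discs whose radii and pairwise distances are at least $\omega$, with $\mu^{(0)}=0$ and $\theta$ as above. There is a universal constant $C$ such that, if*
$$n\omega^2\min(\theta^2/\sigma^2,1)\ge C\log(n\Theta),$$
*then a polynomial-time procedure satisfies, with probability at least $1-2/n$ and after relabelling,*
$$\hat r=r,\qquad \frac1n|\hat R_k\triangle R_k|_{\mathcal D}\le\frac{C\sigma^2\log(n\Theta)}{n\theta_k^2}\quad\text{for every }k.$$

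For comparison, on $\mathbb S^2$ with $\sigma=1$, Theorem 2 of Su, Chen and Wang (2026) requires $\omega^3\theta^2\gtrsim\sqrt{\log(n)/n}$ and gives an error of order $\theta^{-2}\sqrt{\log(n)/n}$. Their procedure takes $\omega$ as an input, whereas Algorithm 2 takes $\theta$ and the baseline. Their theorem also covers higher-dimensional spheres, which ours does not.

### 2.3 Beyond two dimensions

We now give evidence that Theorem 2 does not extend to all graphs. Let $q\ge4$, and let $G_q$ contain as a minor the graph $K_{q,q}$ with every edge subdivided once. Thus $G_q$ has disjoint connected sets, which we call *rows* $j\in[q]$, *columns* $k\in[q]$ and *sites* $e=(j,k)$, with each site adjacent to its row and its column. Any graph with a $K_{q^2+2q}$ minor qualifies. So does the $q\times q\times3$ grid, with rows in the top layer, sites in the middle and columns in the bottom.

Place one design point in each site, so that $n=q^2$. Put $\eta=q^{-1/2}$ and $p=(1-\eta)/2$. Site $e$ carries data $(a_e,b_e,Y_e)$, where $a_e,b_e\in\{0,1\}^{q^3}$ and $Y_e$ is an unobserved bit $\xi_e$ plus independent $N(0,1/2)$ noise. Consider two laws.

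- Under $\mathbb Q_q$, the entries of the $a_e$ and $b_e$ are $\mathrm{Bernoulli}(p)$ and the $\xi_e$ are $\mathrm{Bernoulli}(1-\eta)$, all independently.
- Under $\mathbb P_q$, first draw independent uniform labels $u_j,v_k\in[q^3]$. Independently at each site $e=(j,k)$, the pair $(a_e(u_j),b_e(v_k))$ equals $(1,0)$, $(0,1)$ or $(0,0)$ with probabilities $p$, $p$ and $\eta$, and $\xi_e$ is its sum. All other entries are as under $\mathbb Q_q$.

For each row $j$ and label $u$, form a shape from that row and its sites with $a_e(u)=1$. Do the same for columns, using $b_e$. This gives $M\le2q^4$ shapes. Under $\mathbb P_q$, the chosen labels select a packing of $r=2q$ shapes, and $\xi_e$ indicates whether site $e$ is covered.

**Theorem 4.** *Let $q\to\infty$.*

*(a) Suppose that an estimator satisfies $\|\hat\mu-\mu\|_V^2\le n^{3/4}/20$ with probability at least $2/3$ on every instance of (1) on $G_q$ with this design, $M\le2q^4$, $r=2q$, $\sigma=1$ and means in $\{0,1\}$. Then one call to it, and polynomial additional time, give a test of $\mathbb Q_q$ against $\mathbb P_q$ whose error probabilities sum to at most $1/3+o(1)$.*

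*(b) Let $f$ be a sum of $\mathbb Q_q$-square-integrable functions, each depending on the data of at most $(\log q)^2/\log\log q$ sites. Then, uniformly in $f$,*
$$|\mathbb E_{\mathbb P_q}f-\mathbb E_{\mathbb Q_q}f|\le O(q^{-1/2})\,\{\mathrm{Var}_{\mathbb Q_q}f\}^{1/2}.$$

On these instances, exhaustive least squares has error $O(r\log M)=O(n^{1/2}\log n)$, far below $n^{3/4}$. Part (b) covers all polynomials of the stated degree. Such bounds are standard evidence that no polynomial-time test exists (Hopkins, 2018; Kunisky, 2024), but they do not prove it. The idea of hiding a near-linear dependence among many candidates also appears in lower bounds for sparse regression (Buhai, Ding and Tiegel, 2024).

## Appendix A: Proofs of the main results

### A.1 Proof of Theorem 1(a)

Let $H$ be a graph with at least two vertices, embedded in a closed surface of Euler genus $g$, and let $\mathcal A$ be a list of connected sets in $H$. By adding edges within the surface, we may assume that $H$ is connected. Fix a spanning tree $T$ with root $o$. A *dart* is an edge directed from its tail to its head.

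For a connected set $A$, let $A^\downarrow$ be the set of vertices whose $T$-path to $o$ meets $A$. For $x\in A^\downarrow$, let $P_A(x)$ be the part of this path from $x$ to its first vertex in $A$. These paths, together with a fixed spanning tree of $H[A]$, form a tree $T_A$ on $A^\downarrow$.

A thin neighbourhood of $T_A$ is a disc. Walk once round its boundary, starting next to a vertex of $A$. Record a dart of $T_A$ when walking along it, and any other dart with tail in $A^\downarrow$ when crossing it next to its tail. This defines a linear order $<_A$ on the darts with tails in $A^\downarrow$. It has the depth-first property:

> (F) If $y\in A^\downarrow\setminus A$ has parent $x$, the darts whose tails lie in the subtree of $T_A$ rooted at $y$ immediately follow the dart $(x,y)$.

For $A\in\mathcal A\cup\{\{o\}\}$, $A'\in\mathcal A\cup\{\{o\},\emptyset\}$ and an interval $I$ of $<_A$, define the *block*

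$$D(A,A',I)=\{e\in I:\ P_A(\mathrm{tail}(e))\cap A'=\emptyset\}.$$

**Proposition 5.** *Take a packing with $r$ members, and add $\{o\}$ to it if $o$ is uncovered. The darts of $H$ have a partition into at most $7r+6g+1$ blocks $D(A,A',I)$ with the following properties.*

*(i) In each block, $A$ is a member, the tails lie in no member other than $A$, and the heads lie in no member other than $A$ and $A'$.*

*(ii) The bipartite graph joining each vertex to the blocks that contain a dart with that tail is planar.*

*Proof.* Let $R_1,\dots,R_\rho$ be the enlarged packing, so $\rho\le r+1$. Let $\Gamma_k$ be the set of vertices whose $T$-path to $o$ meets $R_k$ before any other member. The sets $\Gamma_k\supseteq R_k$ partition the vertices, and $T_{R_k}$ restricts to a spanning tree of $\Gamma_k$. The rest of $T_{R_k}$ consists of subtrees attached by darts $(x,y)$ with $x\in\Gamma_k$ and $y$ in another member.

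Call a dart from $\Gamma_k$ to $\Gamma_j$, with $j\ne k$, an *exit of $k$ with label $j$*. Cut the order $<_{R_k}$ just before each exit of $k$ whose label differs from that of the preceding exit of $k$.

**Step 1: the number of intervals.** If $\rho=1$ there is one interval. Otherwise, contract the spanning tree of each $\Gamma_k$ and delete loops. This leaves a connected loopless multigraph on $\rho$ vertices. The cyclic order of the darts at vertex $k$ is the order of the exits under $<_{R_k}$. Pass to the cellular embedding with the same signed rotation system, whose Euler genus is at most $g$. Every face $F$ has length $|F|\ge2$, and Euler's formula gives

$$\sum_F(|F|-2)\le2(\rho-2+g).$$

Each cut corresponds to a corner between two darts with different heads. Such a corner cannot belong to a face of length two. Since $|F|\le3(|F|-2)$ for $|F|\ge3$, there are at most $6(\rho-2+g)$ cuts. The number of intervals is therefore at most $\rho+6(\rho-2+g)\le7r+6g+1$.

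**Step 2: the blocks.** Let $I$ be one of the intervals of $<_{R_k}$. Its exits have a common label $j$. Put $A'=R_j$, or $A'=\emptyset$ if it has no exits. We claim that $D(R_k,A',I)$ consists exactly of the darts of $I$ with tail in $\Gamma_k$.

Such darts belong to the block by the definition of $\Gamma_k$. Any other dart $e\in I$ has its tail in a subtree attached by an exit $(x,y)$, with $y$ in another member. By (F), there is no cut between $(x,y)$ and $e$. Hence $(x,y)\in I$ and $y\in A'$. As $y$ lies on $P_{R_k}(\mathrm{tail}(e))$, the dart $e$ is not in the block. This proves the claim.

The blocks therefore partition the darts. Their tails lie in $\Gamma_k$ and their heads in $\Gamma_k\cup\Gamma_j$, which gives (i).

**Step 3: planarity.** Fix $k$. Inside the disc around $T_{R_k}$, join each $x\in\Gamma_k$ by short disjoint arcs to the boundary points just preceding its darts. These points occur in the order $<_{R_k}$. Outside the disc, place one node for each interval and join it to the points of that interval. No crossings arise. The graph in (ii) is the disjoint union of these graphs over $k$. ∎

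*Proof of Theorem 1(a).* Take $H=G$, and fix for each vertex $x$ a dart $e_x$ with tail $x$. Let $\mathcal C_0$ consist of the shapes, the set $\{o\}$, and all sets

$$\{x\notin A:\ e_x\in D(A,A',I)\}.\tag{4}$$

By Proposition 5(i), the members of the enlarged packing and the sets (4) arising from its blocks form a partition into pure sets. There are at most $8r+6g+2$ of them.

For fixed $A$ and $A'$, the sets (4) have at most $n^2$ non-empty intersections with the design. The total is at most $(M+1)(M+2)n^2+M+1\le(M+2)^2n^2$. ∎

### A.2 Proof of Theorem 1(b)

A graph $H$ is *$\kappa$-almost-embeddable* if there is a set $Z$ of at most $\kappa$ vertices such that $H-Z=H_0\cup H_1\cup\dots\cup H_s$, with $s\le\kappa$, where:

- $H_0$ is embedded in a surface of Euler genus at most $\kappa$.
- The *vortices* $H_1,\dots,H_s$ are pairwise disjoint. Each meets $H_0$ in *boundary vertices* $u_1,u_2,\dots$, which lie in this order on the boundary of a disc. The interiors of these discs avoid $H_0$ and each other.
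- Each vortex has a path decomposition with bags $B_1,B_2,\dots$ of size at most $\kappa$, with $u_i\in B_i$.

In a tree decomposition, the *torso* of a bag is the subgraph that it induces, with its intersection with each neighbouring bag made into a clique. We use two known results.

**(S1)** For each $h$ there is a $\kappa$ such that every graph with no $K_h$ minor has a tree decomposition with $\kappa$-almost-embeddable torsos (Robertson and Seymour, 2003). For fixed $h$, the decomposition and the almost-embeddings can be found in polynomial time (Demaine, Hajiaghayi and Kawarabayashi, 2005; Grohe, Kawarabayashi and Reed, 2013).

**(S2)** For each $\kappa$ there is a positive integer $a$ such that every simple minor of a $(\kappa+1)$-almost-embeddable graph has at most $a$ times as many edges as vertices. This follows from Joret and Wood (2013, Theorem 1.1) and Mader (1967).

Below, constants and the degrees of polynomials depend only on $\kappa$.

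An *atlas* for $(H,\mathcal A)$ is a list of vertex sets with the following property, for some constant $c$. For every packing with $r$ members, the vertices have a partition into at most $c(r+1)$ listed sets, each of which is a singleton or is *calm*. A set is calm if its closed neighbourhood meets at most $c$ members.

We will also use *splitting*. If $t$ elements are deleted from a subset $P$ of an ordered set, what remains is a disjoint union of at most $t+1$ intersections of $P$ with intervals. All such intersections can be listed in advance, at polynomial cost.

**Proposition 6.** *If $H$ is embedded in a surface of Euler genus at most $\kappa$, an atlas can be constructed in polynomial time.*

*Proof.* List all singletons. For each pair of blocks $D,D'$, possibly equal, list the set of vertices that have an outgoing dart in $D$, one in $D'$, and none outside $D\cup D'$.

Given a packing, take the $\beta\le7r+6\kappa+1$ blocks of Proposition 5, and the planar graph in its part (ii). If $t$ vertices are joined to three or more blocks, then $3t\le2(t+\beta)$, so $t\le2\beta$. Make these vertices singletons.

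Group the other vertices by the blocks to which they are joined. At most $\beta$ groups have one block. The groups with two blocks correspond to the edges of a simple planar graph on the blocks, so there are at most $3\beta$ of them. Each group is listed, and by part (i) its closed neighbourhood meets at most four members. ∎

**Proposition 7.** *If $H$ is given with a $\kappa$-almost-embedding, an atlas can be constructed in polynomial time.*

*Proof.* Make the vertices of $Z$ singletons. At most $\kappa$ members meet $Z$, and ignoring them changes the constant by at most $\kappa$. We may therefore work in $H-Z$, with the shapes that avoid $Z$.

Number the positions of all vortices consecutively. For an interval $I$ of positions in one vortex, let $B_I=\bigcup_{i\in I}B_i$.

**Step 1: cutting the vortices.** Scan each vortex, and close the current interval $I$ as soon as $B_I$ meets at least $2a$ members. Each resulting $B_I$ meets at most $2a+\kappa$ members. Let $\mathcal F_I$ be the set of those members.

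Suppose that $t$ intervals are closed in this way. For each, add a new vertex adjacent to all of $B_I$, and put it in the bags of $I$. The resulting graph is $(\kappa+1)$-almost-embeddable. Contracting the members and applying (S2) gives $2at\le a(t+r)$, so $t\le r$. Including the unfinished interval of each vortex, there are at most $r+\kappa$ intervals.

**Step 2: a packing on the surface.** Form $H_0^+$ from $H_0$ by drawing a new path $u_1',u_2',\dots$ inside each disc and joining $u_i'$ to $u_i$. For an interval $I$ and a set $\mathcal F$ of at most $2a+\kappa$ shapes, let $S(I,\mathcal F)$ be the union of

- the vertices $u_i'$ with $i\in I$, and
- the components of $H_0[A\cap V(H_0)]$, for $A\in\mathcal F$, whose first boundary vertex has its position in $I$.

This set is connected in $H_0^+$. Let $\mathcal A^+$ consist of all such sets, together with the shapes that avoid the vortices. This list has polynomial size and does not depend on the packing. Construct an atlas for $(H_0^+,\mathcal A^+)$ by Proposition 6.

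The members that avoid the vortices, together with the sets $S(I,\mathcal F_I)$ from Step 1, form a packing from $\mathcal A^+$ of size at most $2r+\kappa$. Each new member meets at most $2a+\kappa$ original members.

The new packing covers every vertex of $H_0$ that the original one covers. Indeed, if a connected set $R$ meets a vortex, then each component of $H_0[R\cap V(H_0)]$ contains a boundary vertex. If the first of these has its position in $I$, then $R\in\mathcal F_I$.

**Step 3: the partition.** Take the partition that the atlas provides for the new packing, delete the vertices $u_i'$, and add the sets $B_I\setminus V(H_0)$. A vertex that occurs in bags of two intervals belongs to the last bag of some interval. There are at most $\kappa(r+\kappa)$ such vertices, and we make them singletons by splitting. This gives a partition into $O(r+1)$ sets from a polynomial list.

A remaining piece of $B_I\setminus V(H_0)$ has all its neighbours in $B_I$, so it is calm. Now consider a remaining piece $P$ of a calm set of $H_0^+$. By Step 2, its closed neighbourhood in $H_0$ meets $O(1)$ original members. If $u_i\in P$ and $i\in I$, then $P$ has the neighbour $u_i'\in S(I,\mathcal F_I)$ in $H_0^+$, so only $O(1)$ intervals $I$ arise. The vortex neighbours of $u_i$ lie in $B_I$. Hence $P$ is calm in $H-Z$, with a larger constant. ∎

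*Proof of Theorem 1(b).* It suffices to construct a polynomial list such that, for every packing, $O(r+1)$ listed sets cover $V$ and each meets at most $c=O(1)$ members. We then let $\mathcal C_0$ consist of the shapes, together with all sets obtained by removing at most $c$ shapes from a listed set.

Root the tree decomposition from (S1), and write $B_t$ for the bag at node $t$. Let $S_t$ be the intersection of $B_t$ with its parent bag, with $S_t=\emptyset$ at the root. Let $V_t$ be the union of the bags in the subtree at $t$, minus $S_t$. Each $S_t$ is a clique of a torso, so $|S_t|\le2a+1$ by (S2). A connected set that meets $V_t$ and avoids $S_t$ is contained in $V_t$.

The *top* of a member is the highest node whose bag meets it. Mark the root, the tops and their lowest common ancestors, which makes at most $2r+1$ nodes. Call a child $s$ of a marked node *heavy* if its subtree contains a marked node, and *light* otherwise. The subtree of a heavy child has a unique highest marked node $s^*$, so there are at most $2r$ heavy children. The set $V$ is covered by the bags of marked nodes, the sets $V_s$ for light $s$, and the sets $V_s\setminus V_{s^*}$ for heavy $s$.

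**Heavy children.** A member that meets $V_s$ and avoids $S_s$ has its top in the subtree at $s$, and hence in the subtree at $s^*$. It is therefore contained in $V_{s^*}$. So $V_s\setminus V_{s^*}$ meets at most $2a+1$ members. We list all differences $V_s\setminus V_{s'}$.

**Marked bags and light children.** If $s$ is light, every member that meets $V_s$ meets $S_s$. Let $r_t$ members meet the bag of a marked node $t$. Each has top $t$ or meets $S_t$, so the sum of $r_t+1$ over marked nodes is $O(r+1)$.

The non-empty sets $A\cap B_t$, for $A\in\mathcal A$, are connected in the torso at $t$. Proposition 7 therefore partitions $B_t$ into $O(r_t+1)$ calm sets and singletons. Form the following sets:

- for each calm part $P$, the union of $P$ and the sets $V_s$ of the light children of $t$ with $S_s\cap P\neq\emptyset$;
- for each clique $Q$ of the torso made up of singleton parts, including $Q=\emptyset$, the union of $Q$ and the sets $V_s$ of the light children of $t$ with $S_s=Q$.

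These sets cover $B_t$ and the sets $V_s$ of all its light children. Each meets $O(1)$ members, because a clique that meets $P$ lies in the closed neighbourhood of $P$, and $|Q|\le2a+1$. By (S2) the torso is $2a$-degenerate, so any $\ell$ of its vertices span at most $4^a\ell+1$ cliques. Hence we have formed $O(r_t+1)$ sets.

It remains to list these sets without knowing which children are light. The collection of all children of $t$ with $S_s\cap P\ne\emptyset$, or with $S_s=Q$, is determined by $P$ or $Q$. Remove its heavy children by splitting, in a fixed order of the children. Each heavy child belongs to $O(1)$ collections, so this adds $O(r)$ sets in total. Every resulting set is specified by a node, an atlas set or clique of its torso, and an interval of children. There are polynomially many such specifications. ∎

### A.3 Proof of Theorem 2

**Proposition 8.** *Run steps 2 and 3 of Algorithm 1 with any list $\mathcal C$ of $J$ non-empty sets covering $[n]$. Let $\mu$ be any vector with $\max_i|\mu_i|\le\Theta\sigma$, and let $\bar\mu_C$ be its average on $C$. With probability at least $1-\delta$, for all $C\in\mathcal C$,*
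$$\sum_{i\in C}(\hat\mu_i-\mu_i)^2\le4\sum_{i\in C}(\mu_i-\bar\mu_C)^2+20\sigma^2\log(2Jn\Theta/\delta).$$

*Proof.* By scaling, take $\sigma=1$, and put $\ell=\log(2J/\delta)$. Let $\pi_i$ be the conditional law of $t=m-\mu_i$ given $i\in C$, just before the $i$th update, and let $\pi_i^+$ be that law just after it. Define

$$\Delta_i=-\log\int e^{\varepsilon_it/2-t^2/4}\,d\pi_i(t),\qquad U_i=\int e^{\varepsilon_it/2-t^2/8}\,d\pi_i(t).$$

The update multiplies the affected part of $w$ by $e^{\Delta_i+\varepsilon_it/2-t^2/4}$. By Jensen's inequality,

$$\Delta_i+\log U_i=\log\int e^{t^2/8}\,d\pi_i^+(t)\ge\frac{(\hat\mu_i-\mu_i)^2}{8}.\tag{5}$$

Fix $C$. The law $\pi_i$ depends only on earlier observations, so $U_i$ has conditional mean one. Hence $\prod_{i\in C}U_i$ has mean one, and $\sum_{i\in C}\log U_i\le\ell$ with probability at least $1-e^{-\ell}$.

Put $v=\sum_{i\in C}(\mu_i-\bar\mu_C)^2$ and $\zeta=\sum_{i\in C}\varepsilon_i(\bar\mu_C-\mu_i)$. With probability at least $1-e^{-\ell}$, we have $-\zeta\le\sqrt{2v\ell}\le v/2+\ell$.

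The measure $w$ always has mass one, so the final mass of $\{C\}\times\mathbb R$ is at most one. Substituting $m=\bar\mu_C+s$, this reads

$$1\ge\frac1J\exp\Big(\sum_{i\in C}\Delta_i+\frac\zeta2-\frac v4\Big)\int\exp\Big(\frac s2\sum_{i\in C}\varepsilon_i-\frac{|C|s^2}4-\frac{(\bar\mu_C+s)^2}{2\Theta^2}\Big)\frac{ds}{\sqrt{2\pi}\,\Theta}.$$

By symmetry, dropping the terms linear in $s$ can only decrease the integral. It is therefore at least $e^{-1/2}(1+n\Theta^2/2)^{-1/2}\ge e^{-1/2}/(n\Theta)$. Since $\log J+1/2\le\ell$, we obtain

$$\sum_{i\in C}\Delta_i\le\frac v2+\frac{3\ell}2+\log(n\Theta).$$

Summing (5) over $i\in C$ bounds the squared error by $4v+20\ell+8\log(n\Theta)$. A union bound over $C$ completes the proof. ∎

*Proof of Theorem 2.* Work on the event of Proposition 8. Given $W$, apply Theorem 1 to the packing of the $r_W$ regions that contain a design point in $W$. For each resulting pure set $C_0$, the mean is constant on $\{i:X_i\in C_0\cap W\}$. These index sets are empty or belong to $\mathcal C$, and they cover the observations in $W$. Now sum the bounds of Proposition 8.

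In case (a), $J\le(M+2)^3n^2$, so $\log(2Jn\Theta/\delta)\le3\lambda$. In case (b), $J\le(M+1)(MN)^{c_h}$. The running times are verified in Appendix C.

For (2), sum instead over the partition given by Theorem 1(a) for the regions of $\nu$. On each part $C$ the vector $\nu$ is constant, so $\sum_{i\in C}(\mu_i-\bar\mu_C)^2\le\sum_{i\in C}(\mu_i-\nu_i)^2$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We work on the event (3).

**Step 1: every region is accepted.** We have $\|\hat\mu-m_{R_k}\|_{R_k}^2\le\|\hat\mu-\mu\|_{R_k}^2\le\Lambda$. By (i), $|m_{R_k}-\mu^{(k)}|\le(\Lambda/|R_k|_{\mathcal D})^{1/2}\le\theta_k/2$. So $|m_{R_k}|\ge\theta_k/2$, and all three tests are passed.

**Step 2: every accepted shape lies mostly in one region.** Let $A$ be accepted, and let $z_A$ count its design points outside all regions. By the triangle inequality,

$$z_Am_A^2\le\|\mu-m_A\|_A^2\le4\Lambda\max(r_A,1).\tag{6}$$

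As $|m_A|\ge\theta/2$, condition (ii) forces $r_A\le1$. Then $z_A\le4\Lambda/m_A^2\le|A|_{\mathcal D}/25$. So $A$ shares design points with exactly one region $R_k$, and $|A\cap R_k|_{\mathcal D}\ge|A|_{\mathcal D}/2$. We say that $A$ *belongs to* $k$.

By (6), $(\mu^{(k)}-m_A)^2\le8\Lambda/|A|_{\mathcal D}\le m_A^2/4$. Hence $|m_A|/2\le\theta_k\le3|m_A|/2$, and

$$|A\setminus R_k|_{\mathcal D}\le\frac{9\Lambda}{\theta_k^2},\qquad|A\cap R_k|_{\mathcal D}\ge\frac{50\Lambda}{m_A^2}>\frac{9\Lambda}{\theta_k^2}.\tag{7}$$

**Step 3: selection.** A shape belonging to $j\ne k$ cannot discard $R_k$. So some shape belonging to $k$ is output, and the first such shape $\hat R_k$ satisfies $|\hat R_k|_{\mathcal D}\ge|R_k|_{\mathcal D}$. Therefore

$$|R_k\setminus\hat R_k|_{\mathcal D}\le|\hat R_k\setminus R_k|_{\mathcal D}\le9\Lambda/\theta_k^2.$$

By the second part of (7), every other accepted shape belonging to $k$ shares a design point with $\hat R_k$, and is discarded. ∎

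*Proof of Corollary 1.* Use the graph and shapes of Lemma 10(a), with $\delta=1/n$. Then $\Lambda=O\{\sigma^2\log(n\Theta)\}$.

Apply Chernoff's inequality to the discs of radius $\omega/32$ centred on an $\omega/32$-net of size $O(\omega^{-2})$. Since $n\omega^2\ge C\log n$, with probability at least $1-1/n$ every disc of radius $\omega/16$ contains at least $cn\omega^2$ design points, for a universal $c>0$. On this event, condition (i) of Theorem 3 holds for large $C$. By Lemma 10(b), so does condition (ii). ∎

### A.5 Proof of Theorem 4

**(a)** Draw independent $\chi_e\sim N(0,1/2)$, and put $Y_e'=Y_e+\chi_e$ and $Y_e''=Y_e-\chi_e$. These equal $\xi_e$ plus independent standard normal noises. Run the estimator on the shapes and $Y'$. Let $\hat H$ consist of the $\lceil\eta n\rceil$ sites with the smallest estimates, and note that $\eta n=n^{3/4}$. Decide in favour of $\mathbb P_q$ if the average of $Y''$ on $\hat H$ is below $1/2$. Under either law, this average differs from that of $\xi$ by $o(1)$ in probability.

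Under $\mathbb P_q$, the set $H=\{e:\xi_e=0\}$ has size $(1+o(1))\eta n$ in probability. When the estimator succeeds, the set $\{e:\hat\mu_e<1/2\}$ differs from $H$ in at most $\eta n/5$ sites. This set is nested with $\hat H$, so $|\hat H\triangle H|\le(2/5+o(1))\eta n$. The average of $\xi$ on $\hat H$ is then at most $2/5+o(1)$.

Under $\mathbb Q_q$, with probability tending to one, $\min_eY_e'\ge-3\sqrt{\log q}$. Given the shapes and $Y'$, the probability that $\xi_e=0$ is then at most $2\eta e^{1/2-Y_e'}=o(1)$, uniformly in $e$. So the average of $\xi$ on $\hat H$ tends to one in probability.

**(b)** Put $D=\lfloor(\log q)^2/\log\log q\rfloor$. Given the labels, the likelihood ratio is a product $\prod_eL_e$ over sites, with $\mathbb E_{\mathbb Q_q}L_e=1$. Sites are independent under $\mathbb Q_q$. The projection of $d\mathbb P_q/d\mathbb Q_q$ onto sums of functions of at most $D$ sites is therefore the average, over labels, of $\sum_{|S|\le D}\prod_{e\in S}(L_e-1)$. By the Cauchy–Schwarz inequality, it suffices to show that

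$$\mathbb E\sum_{1\le|S|\le D}\ \prod_{e\in S}\gamma_e=O(1/q),\qquad\gamma_e=\mathbb E_{\mathbb Q_q}(L_eL_e')-1.\tag{8}$$

Here $L_e$ and $L_e'$ correspond to two independent sets of labels, and the outer expectation is over these labels.

Let $\phi_0$ and $\phi_1$ be the $N(0,1/2)$ and $N(1,1/2)$ densities. Under both laws, $Y_e$ has density $\phi=\eta\phi_0+(1-\eta)\phi_1$. Recall that $\eta\le1/2$. There are three cases.

- *Neither the row labels nor the column labels of $e$ agree.* Given $Y_e$, the two ratios are independent with mean one. So $\gamma_e=0$.
- *Both agree.* The ratio $L_e$ equals $\phi_1/\{(1-p)\phi\}$, $\eta\phi_0/\{(1-p)^2\phi\}$ or zero, so it is at most 4. Hence $0\le\gamma_e\le3$.
- *Exactly one agrees.* Then $\gamma_e$ is the $\chi^2$-divergence for the pair formed by the shared entry and $Y_e$. Put $\psi=\eta\phi_0/\phi$. Under the planted law, the entry equals one with conditional probability $\{1-\psi(Y_e)\}/2$. Thus
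$$0\le\gamma_e=\frac{\mathrm{Var}\,\psi(Y_e)}{1-\eta^2}\le\frac{\eta^2}{(1-\eta)(1-\eta^2)}\int\frac{\phi_0^2}{\phi_1}\le\frac{20}q,$$
since the integral equals $\exp(2)$.

Suppose that exactly $t$ of the $2q$ labels agree. This has probability at most $(2/q^2)^t$. At most $t^2/4$ sites fall in the second case, and at most $qt$ in the third. The sum in (8) vanishes if $t=0$, and otherwise it is at most

$$\exp(20t)\min\{2^{t^2/2},(1+t^2)^D\}.$$

For $t\le2\log_2q$, the first term in the minimum is at most $q^t$. For large $q$, the second term is at most $q^t$ at $t=2\log_2q$. This persists for larger $t$, because $t/\log(1+t^2)$ is increasing there. The left-hand side of (8) is therefore at most $\sum_{t\ge1}\{2\exp(20)/q\}^t=O(1/q)$. ∎

## Appendix B: Ancillary results

### B.1 A minimax lower bound

**Proposition 9.** *For all $r\ge1$ and $\ell\ge2$, there are a tree, a list of $M=r2^\ell$ shapes and a design of size $n=r\ell$ such that*
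$$\inf_{\hat\mu}\sup_\mu\mathbb E\|\hat\mu-\mu\|_V^2\ge c\,\sigma^2r\ell$$
*for a universal $c>0$. The supremum is over means (1) with $r$ regions and values in $\{0,\sigma\}$.*

*Proof.* Take $r$ stars with $\ell$ leaves each, join their centres by a path, and observe each leaf once. A shape is a centre together with any subset of its leaves. Every vector in $\{0,\sigma\}^n$ is then a possible mean. Under the uniform prior the coordinates are independent, and each has Bayes risk $c\sigma^2$. ∎

When $\ell\ge\log_2r$, this bound has order $\sigma^2r\log(Mn)$. It matches Theorem 2, whose tail bound can be integrated because Algorithm 1 does not depend on $\delta$.

### B.2 Discs on the sphere

**Lemma 10.** *(a) Take $n\ge4$ points of $\mathbb S^2$ in general position. The graph of their convex hull is planar, and the non-empty sets of points cut out by closed discs are connected in it. There are at most $(n+1)^4$ such sets, and they can be listed in polynomial time.*

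*(b) Let $R_1,\dots,R_r$ be discs at pairwise distances at least $\omega$. A disc $A$ that meets $t\ge2$ of them contains $t$ disjoint discs of radius $\omega/16$ that avoid $\bigcup_kR_k$.*

*Proof.* (a) Every point is a vertex of the hull, and the graph of a three-dimensional polytope is planar. A disc is the part of the sphere where a linear function is at least a threshold. From any vertex, an edge path along which this function increases leads to the face where it is maximal, and that face is connected. The count follows from the Sauer–Shelah lemma, since halfspaces in $\mathbb R^3$ have VC dimension four. The sets are obtained by perturbing planes through three of the points.

(b) Let $A$ meet $R_k$. Since $A$ is connected and meets another region, it contains a point $x_k$ at distance exactly $\omega/4$ from $R_k$. This point is at least $3\omega/4$ from every other region. So the discs of radius $\omega/8$ about the $t$ points $x_k$ are disjoint and avoid all regions. As $A$ has radius at least $\omega/2$, it contains a disc of radius $\omega/16$ that contains $x_k$. This disc lies within $\omega/8$ of $x_k$. ∎

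## Appendix C: Time complexity

We count real arithmetic operations, including exponentials and square roots. In Algorithm 1, the restriction of $w$ to $\{C\}\times\mathbb R$ is always a multiple of a normal law. It is stored as three numbers and updated in constant time. The aggregation therefore costs $O(Jn)$, where $J=|\mathcal C|$. Together with Theorem 1(b), this gives the running time in Theorem 2(b).

On a surface, each order $<_A$ takes one traversal of the graph. For each pair $(A,A')$, one further traversal finds the vertices $x$ with $P_A(x)\cap A'=\emptyset$. Intervals may be specified by their first and last design points, and membership of a set (4) is then decided in constant time. Since $J=O(M^3n^2)$, the total cost is $O\{M^2(N+|E|)+M^3n^3\}$. If only the global bound is wanted, one may use $W=V$ alone, and $M^3n^3$ becomes $M^2n^3$. Algorithm 2 costs a further $O(Mn+M\log M)$.

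These costs are large for rich shape lists, and we have not studied the methods numerically.
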